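\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\title{\bf Nonsmooth Nonconvex Optimization\\ Is Inherently Irreproducible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Randomized algorithms find $(\delta,\epsilon)$-Goldstein stationary points of Lipschitz functions at a dimension-free rate, while deterministic algorithms need exponentially many oracle calls in the dimension $d$. We ask whether the randomness can be confined to the computation, so that the answer does not depend on the seed. We show that it cannot, even with an exact oracle and a fixed initial point. Any randomized algorithm that returns one fixed stationary point with probability $2/3$ needs $(1/\epsilon)^{\Omega(d)}$ oracle calls, as does exhaustive search. Even the final objective value is irreproducible: for any algorithm of subexponential complexity, there is a function on which this value is spread over a constant fraction of the initial optimality gap.

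We then consider algorithms that repeat their answer only occasionally. At constant accuracy, any algorithm making polynomially many queries of polynomial bit length has an instance on which no stationary point is returned with probability above $\widetilde O(d^{-1/3})$. On the other hand, probability $d^{-O(1)}$ is attainable. Hence the least min-entropy that an efficient algorithm can guarantee for its answer is $\Theta(\log d)$.
\end{abstract}

\section{Introduction}

Training a neural network means minimizing a function $f:\R^d\to\R$ that is typically neither smooth nor convex. When $f$ is only assumed to be Lipschitz, the standard tractable goal is a $(\delta,\epsilon)$-Goldstein stationary point \citep{Gol77}, at which some average of gradients taken within distance $\delta$ has norm at most $\epsilon$. Randomized first-order methods reach such a point in $\widetilde O(\delta^{-1}\epsilon^{-3})$ oracle calls, whatever the dimension \citep{Zha20,Dav22,CMO23}.

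Jordan, Kornowski, Lin, Shamir and Zampetakis \citep{Jor23} set out to understand why these methods are randomized. They proved that deterministic algorithms need $\Omega(d)$ calls (see also \citep{TS24}), and that the obstacle disappears for $H$-smooth functions at a cost of only $\log H$. Kornowski \citep{Kor26} and Ding and Yuan \citep{DY26} recently raised the lower bound to $(1/\epsilon)^{\Omega(d)}$.

These results say that an efficient algorithm must toss coins. They do not say that the coins must affect its answer. Randomized quicksort and randomized primality tests give the same answer on almost every run, and for a user who needs to repeat or audit a computation, this is most of what determinism offers. A similar outcome is plausible in optimization. The coins are used to estimate averages of gradients, which are fixed quantities, and one might hope to steer every run to one canonical solution, or at least to one objective value. Experiments linking nonsmooth activations to run-to-run variation \citep{SLC20} concern particular training methods and leave this possibility open. We therefore ask:
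\begin{quote}\centering
\textit{Can an efficient algorithm for nonsmooth nonconvex optimization\\ keep its randomness out of its answer?}
\end{quote}

\subsection{Our Contributions}

We give a negative answer in three senses. In all of them the oracle is exact and the initial point is fixed, so two runs differ only in their seeds.
\begin{enumerate}
\item \textbf{A canonical answer has exponential cost (Theorem~\ref{thm:exact}).} An algorithm that returns one fixed stationary point with probability $2/3$ needs $(1/\epsilon)^{\Omega(d)}$ calls. This extends the lower bounds of \citep{Jor23,Kor26,DY26} from deterministic algorithms to randomized algorithms with a reproducible output.

\item \textbf{The objective value is irreproducible (Theorem~\ref{thm:value}).} For any algorithm making $2^{o(d)}$ calls, there is a function with initial gap at most $\Delta$ on which the algorithm returns a stationary point with value in any given interval $I$ with probability at most $2|I|/\Delta$, up to an error that vanishes with $\delta$ and $\epsilon$.

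\item \textbf{Reproducibility vanishes with the dimension (Theorems~\ref{thm:entropy} and~\ref{thm:upper}).} Fix small constants $\delta,\epsilon$. Among algorithms making polynomially many queries of polynomial bit length, the best guaranteed probability of returning one fixed stationary point is $d^{-\Theta(1)}$. In particular, no such algorithm can confine its answers to a list whose size is independent of $d$.
\end{enumerate}

\paragraph{Related work.}
Ahn et al.\ \citep{Ahn22} study reproducibility in convex optimization, where it is limited by errors in the oracle or in the initialization. With exact information that problem is trivial, since efficient deterministic methods exist. Appendix~\ref{app:related} discusses pseudodeterminism and replicable learning, and credits the techniques on which we build.

\section{Preliminaries and Technical Background}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, $a_+=\max\{a,0\}$, and $B_r(x)$ for a closed Euclidean ball. The last standard basis vector is $e$, and $\ell_p(q):=\ip{e,q-p}$. For $h\ge0$, $\med(a,c\pm h)$ is the median of $a$, $c-h$ and $c+h$, which is the point of $[c-h,c+h]$ nearest to $a$. Two functions \emph{agree near} $x$ if they coincide on a neighborhood of $x$. We use freely that the gradient of a maximum, minimum or median of finitely many Lipschitz functions is almost everywhere the gradient of one of them.

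\paragraph{Nonsmooth analysis.}
Let $\F(L,\Delta)$ be the class of $L$-Lipschitz $f:\R^d\to\R$ with $f(0)-\inf f\le\Delta$. We write $\partial f$ for the Clarke subdifferential and $\partial_\delta f(x)$ for the convex hull of $\bigcup_{y\in B_\delta(x)}\partial f(y)$. A point $x$ is \emph{$(\delta,\epsilon)$-stationary} if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$. Null sets may be ignored in computing $\partial f$ \citep[Theorem~2.5.1]{Cla90}. Hence $x$ is not $(\delta,\epsilon)$-stationary if, for some unit vector $a$ and some $c>\epsilon$,
\begin{equation}\label{eq:test}
\ip{\nabla f,a}\ge c\quad\text{almost everywhere on a neighborhood of }B_\delta(x).
\end{equation}

\paragraph{Algorithms and complexity.}
An oracle $\mathcal O$ is \emph{local} if $\mathcal O_f(x)=\mathcal O_g(x)$ whenever $f$ and $g$ agree near $x$ \citep{NY83}. The main example is $\mathcal O_f(x)=(f(x),\partial f(x))$, and our lower bounds hold for every local oracle. A \emph{$T$-query algorithm} draws a random seed and chooses $x_1,\dots,x_T$, each as a function of the seed and the preceding answers. We assume that everything is measurable and that the algorithm is defined on all sequences of answers. At the cost of one call, the output is the last query $x_T$. The algorithm has \emph{precision $b$}, for an integer $b\ge1$, if all its queries lie in a fixed set of at most $2^b$ points. Finite precision is assumed only where stated, and it does not restrict the oracle's answers.

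\section{Lower bounds for reproducible algorithms}

\subsection{Lower bound for a canonical answer}

Following Gat and Goldwasser \citep{GG11}, we call an algorithm \emph{pseudodeterministic} if for each $f\in\F(L,\Delta)$ there is a $(\delta,\epsilon)$-stationary point of $f$, its \emph{canonical output}, that it returns with probability at least $2/3$.

\begin{theorem}\label{thm:exact}
Let $d\ge3$, $\delta<\Delta/L$ and $\epsilon<L/100$. Every pseudodeterministic $T$-query algorithm has
\[
T\ge\frac1{5\sqrt d}\Big(\frac{L}{100\epsilon}\Big)^{(d-2)/8}.
\]
\end{theorem}

Deterministic search over a net of directions uses $O(1+\Delta/\delta\epsilon)(1+4L/\epsilon)^d$ function values \citep[Theorem~2.3]{DY26}. So once a canonical answer is required, randomization can improve at most the constants in the base and the exponent.

The proof is in Section~\ref{sec:exact}, and we outline it here. A resisting oracle cannot fix the queries of a randomized algorithm. We start instead from a nearly flat function and find a small set $Z$ such that any ball that is small relative to its distance from $Z$ is rarely queried. We then take a ``ramp'' that vanishes on $Z$ and has no stationary points. We interpolate between the flat function and the ramp using finitely many binary switches, each acting on one rarely queried ball, so that every setting of the switches gives a Lipschitz function. Turning on all the switches must change the canonical output. A minimal set of switches that changes it is small, because the algorithm has to notice each of them. But a small set of switches is not noticed at all.

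\begin{remark}
Deterministic black-box smoothing is known to be hard \citep{Jor23,Kor26}, while randomized smoothing returns only noisy estimates. Theorem~\ref{thm:exact} shows that the noise is unavoidable. Fix $\delta,\epsilon$ as in the theorem. Suppose that $f$ determines a surrogate $\tilde f$ with smoothness and initial gap $\poly(d)$, whose points with gradient norm below $1/\poly(d)$ are $(\delta,\epsilon)$-stationary for $f$. A procedure that returns $\nabla\tilde f(x)$ exactly with probability $2/3$ must make $2^{\Omega(d)}$ calls, since gradient descent on $\tilde f$ with majority votes is pseudodeterministic.
\end{remark}

\subsection{Lower bound for the objective value}

In practice one would accept different outputs of similar quality. The next theorem rules this out as well.

\begin{theorem}\label{thm:value}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $d\ge3$ and $T$ be integers with $\log(dT)\le cd/k^5$, and let $\delta\le\Delta/(50kL)$ and $\epsilon\le L/(200\sqrt k)$. For every $T$-query algorithm there is an $f\in\F(L,\Delta)$ such that, for every interval $I\subset\R$,
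\[
\Pr\big[x_T\text{ is $(\delta,\epsilon)$-stationary and }f(x_T)\in I\big]\le\frac{2|I|}{\Delta}+\frac4k .
\]
\end{theorem}

For example, take $k=200$ and an algorithm that succeeds with probability $0.99$. With probability at least $0.94$, two independent runs end at values more than $\Delta/200$ apart, and hence at points more than $\Delta/(200L)$ apart. These distances do not shrink with $\delta$ or $\epsilon$. The term $|I|/\Delta$ is of the best possible order, since the final value of a descent method lies in $[f(0)-\Delta,f(0)]$.

The proof (Section~\ref{sec:value}) stacks $k$ ramps, so that the algorithm cannot pass level $i$ if ramp $i$ is off and cannot stop there if ramp $i$ is on. We turn on the switches of each ramp at random, and Brouwer's theorem gives switching rates at which no level is likely. This produces a random function, so the spread might come from the function and not from the algorithm's coins. The main step excludes this. A second use of Brouwer's theorem finds a few extra switches to turn on, after which the output distribution hardly depends on the realized function.

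\subsection{Dimension-dependent lower bound on the entropy of the answer}

The preceding theorems allow an algorithm that, at fixed accuracy, repeats its answer with some small constant probability. We exclude this for algorithms of finite precision.

\begin{theorem}\label{thm:entropy}
There is an absolute constant $C$ with the following property. Let $d\ge3$, $\delta<\Delta/L$ and $\epsilon\le L/25$. For every $T$-query algorithm of precision $b$ there is an $f\in\F(L,\Delta)$ such that every $(\delta,\epsilon)$-stationary point $x$ of $f$ satisfies
\[
\Pr[x_T=x]\le C\Big(\frac{\log(dTb)}{d}\Big)^{1/3}.
\]
\end{theorem}

The bound tends to zero whenever $T$ and $b$ are $2^{o(d)}$. At constant accuracy there is no room to stack many ramps, so the proof (Section~\ref{sec:entropy}) places them side by side and keeps at least half of them on. This creates a circular difficulty. The algorithm can use what it reads from one ramp as a reproducible source of randomness with which to probe another, so the zero set of each ramp must be chosen in response to all the others. We choose the zero sets together, as a fixed point indexed by the subsets of ramps.

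\section{An algorithm whose answer has logarithmic entropy}

Theorem~\ref{thm:entropy} is optimal up to its exponent. Algorithm~\ref{alg:main} shows this by combining two known tools: the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \citep{CMO23}, and rounding to a randomly shifted grid \citep{SZ99,HK18,DPVV23}. It uses the parameters
\[
\varrho=\frac{\delta\epsilon}{2L},\quad M=\Big\lceil\frac{256L^2}{\epsilon^2}\Big\rceil,\quad r=\frac{\delta}{2M},\quad K=M\Big\lceil\frac{16\Delta}{\delta\epsilon}\Big\rceil,\quad \zeta=\frac{\epsilon}{16\sqrt d\,(d+1)},
\]
and $\bar f(x)$ denotes the average of $f$ over $B_\varrho(x)$.

\begin{theorem}\label{thm:upper}
Let $\epsilon\le L$ and $\delta\epsilon\le\Delta$, so that $K=O(\Delta L^2/\delta\epsilon^3)$. Algorithm~\ref{alg:main} can be run with $\poly(d,K)$ function values and precision $\poly(d,K)$. For every $f\in\F(L,\Delta)$, it returns a $(\delta,\epsilon)$-stationary point with probability at least $0.9$, and it returns one particular such point with probability at least $0.9\,(d+1)^{-K}$.
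\end{theorem}

The proof is in Section~\ref{sec:upper}.

\begin{algorithm}[t]
\caption{\textsc{Rounded-Descent}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\leftarrow0$.
\FOR{each of $K/M$ epochs}
\STATE $v_1\leftarrow0$.
\FOR{$j=1,\dots,M$}
\STATE Estimate $g_j=\int_0^1\nabla\bar f(x+sv_j)\,ds$ to error below $\zeta/2$, with failure probability at most $1/(10K)$.
\STATE Draw $s_j$ uniformly from $\{0,\dots,d\}$. Round each coordinate of the estimate down to $\zeta(s_j+(d+1)\mathbb Z)$, obtaining $\tilde g_j$.
\STATE $x\leftarrow x+v_j$. Let $v_{j+1}$ be the projection of $v_j-\frac{r}{2L\sqrt M}\tilde g_j$ onto $B_r(0)$.
\ENDFOR
\STATE \textbf{if} $\|\frac1M\sum_j\tilde g_j\|\le\epsilon/2$ \textbf{then} return $x$.
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\section{Proofs}

\subsection{Switchable ramps}

We first make the oracle uninformative at finitely many points.

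\begin{lemma}\label{lem:bump}
Let $F$ be $L_0$-Lipschitz, let $P$ be a finite set and let $\gamma\in(0,1)$. For every small enough $r>0$ there is a $\max\{1,L_0+\gamma\}$-Lipschitz function $F^P$ with $|F^P-F|\le\gamma$ that equals $F$ outside $\bigcup_{p\in P}B_r(p)$ and agrees with $F(p)+\ell_p$ near each $p\in P$. Almost everywhere, $\nabla F^P$ equals $e$ or is within $\gamma$ of $\nabla F$.
\end{lemma}
\begin{proof}
Take $r\le1$ so that the balls are disjoint. On $B_r(p)$ set $F^P(q)=\med\big(F(p)+\ell_p(q),\,F(q)\pm\gamma(r-\|q-p\|)\big)$.
\end{proof}

Suppose that an objective $f[G]$ is built from a function $G:\R^{n+1}\to\R$ evaluated at a block $p(x)$ of the coordinates of $x$, so that $f[G]$ near $x$ depends only on $G$ near $p(x)$. For a countable set $S\subset\R^{n+1}$, the \emph{$S$-blank function at $p$} is $\ell_p$ if $p\in S$, and the zero function otherwise. It vanishes at $p$ in both cases. The \emph{$S$-blank run} answers each query $x$ by $\mathcal O_{f[G]}(x)$, where $G$ is the $S$-blank function at $p(x)$. These answers need not come from a single objective.

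\begin{lemma}\label{lem:atoms}
Given an algorithm and finitely many such objectives, there is a countable $S$ that contains every atom of the law of $p(x_\tau)$, for all $\tau\le T$, in each of the $S$-blank runs.
\end{lemma}
\begin{proof}
Let $S_0=\emptyset$, and obtain $S_\tau$ from $S_{\tau-1}$ by adding the atoms of $p(x_\tau)$ in the $S_{\tau-1}$-blank runs. We claim that for every countable $S'\supseteq S_\tau$, the $S'$-blank and $S_\tau$-blank runs almost surely have the same first $\tau$ answers. By induction, both share their first $\tau-1$ answers with the $S_{\tau-1}$-blank run, and so they share its query $x_\tau$. The block $p(x_\tau)$ almost surely avoids $S'\setminus S_\tau$, a countable set of non-atoms. This proves the claim and shows that $S=S_T$ works.
\end{proof}

We write points of $\R^{n+1}$ as $p=(u,v)$ with $u\in\R^n$.

\begin{lemma}\label{lem:ramp}
Let $\nu$ be a Borel measure on $\R^{n+1}$ of finite mass $|\nu|$ whose atoms lie in a countable set $S$. Let $\theta>0$ and $\gamma,\eta\in(0,1)$. There is a set $\mathcal V$ of at most $(1+|\nu|/\theta)^2$ unit vectors in $\R^n$ with the following property. If $w$ is a unit vector with $|\ip{w,a}|\le\eta$ for all $a\in\mathcal V$, then there are a nonempty finite family of closed balls $(\mathcal B_y)_{y\in Y}$, a Borel set $\mathcal N$, and $25$-Lipschitz functions $G_\omega$, $\omega\in\{0,1\}^Y$, vanishing at $0$, such that:
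\begin{enumerate}
\item[(a)] The ramp $F:=G_{\mathbf 1}$ is $3$-Lipschitz and $|F(u,v)-\ip{w,u}|\le\eta\|u\|+\gamma$. Almost everywhere, $\nabla F$ equals $e$ or is within $\gamma$ of $B_\eta(w)\times\{0\}$. Each $G_\omega(p)$ lies between $F(p)$ and a number in $[-\gamma,\gamma]$.
\item[(b)] If $p\notin\mathcal N\cup\bigcup_{y:\,\omega_y=1}\mathcal B_y$, then $G_\omega$ agrees near $p$ with the $S$-blank function at $p$.
\item[(c)] $\nu(\mathcal N)\le\gamma$ and $\nu(\mathcal B_y)\le\theta$ for all $y$. Each point lies in at most $28^{n+1}$ of the balls.
\item[(d)] For each $p$, one can determine $G_\omega$ near $p$ by adaptively reading bits of $\omega$, at most $n+2$ of which are ones.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The zero set.} Call a closed ball, possibly of radius zero, \emph{heavy} if its mass is at least $\theta$. Select all heavy singletons. The heavy balls avoiding them have radii bounded away from zero. Otherwise there would be a sequence of such balls with radii tending to zero whose centers either tend to infinity or converge to some $q$. In the first case their mass tends to zero. In the second their mass outside $\{q\}$ tends to zero, so they eventually contain the heavy singleton $\{q\}$.

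While some heavy ball is disjoint from all selected balls, select one whose radius is at most twice the infimum of the available radii. At most $|\nu|/\theta$ balls are selected in total. Let $Z$ consist of their centers and $0$, and put $\rho(p)=\dist(p,Z)$. A heavy ball $B_r(p)$ meets a selected ball, and the first one it meets has radius at most $2r$. Therefore
\begin{equation}\label{eq:light}
r<\rho(p)/3\quad\Longrightarrow\quad\nu(B_r(p))<\theta .
\end{equation}
Write $z=(u_z,v_z)$, and let $\mathcal V$ consist of the normalized nonzero differences $u_z-u_{z'}$ for $z,z'\in Z$.

\emph{The two extreme functions.} By the assumption on $w$, the function
\[
F_0(u,v)=\max_{z\in Z}\big\{\ip{w,u-u_z}-\eta\|u-u_z\|\big\}
\]
vanishes on $Z$. Moreover $F_0-\ip{w,u}$ is an $\eta$-Lipschitz function of $u$. Choose a finite $S'\subseteq S$ with $\nu(S\setminus S')\le\gamma/3$, and put $P=Z\cup S'$. Use Lemma~\ref{lem:bump}, with one small radius $r$, to define $F=F_0^Z$ and $\psi=0^P$. Set
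\[
\mathcal N=(S\setminus S')\cup(Z\setminus S)\cup\bigcup_{p\in P}\big(B_r(p)\setminus\{p\}\big)\cup\{p:\|p\|\ge R_0\}.
\]
For small $r$ and large $R_0$ we have $\nu(\mathcal N)\le\gamma$. Near each $p\notin\mathcal N$, the function $\psi$ agrees with the $S$-blank function at $p$. The difference $F-\psi$ is $4$-Lipschitz and vanishes near each point of $Z$, so $|F-\psi|\le4\rho$.

\emph{The switches.} Take a nonempty compact set $\mathcal K$, disjoint from $Z$, that contains $\{F\ne\psi\}\cap B_{2R_0}(0)$. Let $Y$ be a maximal subset of $\mathcal K$ whose distinct points satisfy $\|y-y'\|>\min\{\rho(y),\rho(y')\}/20$. It is finite, because $\rho$ is bounded away from zero on $\mathcal K$. Choose radii $r_y\in(\rho(y)/4,\rho(y)/3)$, put $\mathcal B_y=B_{r_y}(y)$, and define
\[
h_\omega(p)=24\max\Big\{(\|p\|-R_0)_+,\ \max_{y:\,\omega_y=1}\big(r_y-\|p-y\|\big)\Big\},\qquad G_\omega=\med(F,\psi\pm h_\omega).
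\]
Then $G_\omega$ is $25$-Lipschitz, lies between $\psi$ and $F$, and satisfies (b).

For (a) it remains to check that $h_{\mathbf1}\ge|F-\psi|$. If $\|p\|\ge2R_0$, then $h_{\mathbf 1}(p)\ge12\|p\|\ge4\rho(p)$. If $p\in\mathcal K$, then $\|p-y\|\le\rho(y)/20$ for some $y\in Y$, so $h_{\mathbf1}(p)\ge4.8\rho(y)\ge4\rho(p)$. At all other points $F=\psi$.

The bound on $\nu(\mathcal B_y)$ in (c) follows from \eqref{eq:light}. If $p\in\mathcal B_y$, then $\frac34\rho(p)\le\rho(y)\le\frac32\rho(p)$. All such centers $y$ lie within $\rho(p)/2$ of $p$ and are more than $3\rho(p)/80$ apart. Comparing volumes bounds their number by $(1+80/3)^{n+1}$.

For (d), choose the radii so that at no point do $n+3$ of the numbers $r_y-\|p-y\|$ coincide. Almost every choice works. Indeed, the offending radii for given centers $y_1,\dots,y_{n+3}$ lie in the image of the Lipschitz map $(p,s)\mapsto(s+\|p-y_j\|)_j$ from $\R^{n+2}$ to $\R^{n+3}$, which is a null set. Given $p$, group the bits by the value of $r_y-\|p-y\|$. Read the groups in decreasing order of this value, and stop after the first group that contains a one. The unread bits do not affect $h_\omega$ near $p$.
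\end{proof}

To find $w$ we use the following bound. If $n\ge2$, $w$ is uniform on the unit sphere of $\R^n$ and $a$ is a unit vector, then
\begin{equation}\label{eq:cap}
\Pr[|\ip{w,a}|>\eta]\le(1-\eta^2)^{(n-1)/2}.
\end{equation}
This holds because $1-\ip{w,a}^2$ has density proportional to $s^{(n-3)/2}(1-s)^{-1/2}$ on $[0,1]$. Substitute $s=(1-\eta^2)s'$ in its integral over $[0,1-\eta^2]$.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

Suppose that $T$ is below the stated bound. Let $n=d-1$ and $f[G]=\max\{LG/25,-\Delta\}$. Take $S$ from Lemma~\ref{lem:atoms}, and let $\nu$ be the sum of the laws of $x_1,\dots,x_T$ in the $S$-blank run. Put $m=(d+1)T$ and apply Lemma~\ref{lem:ramp} with
\[
\theta=1/(12m),\qquad\gamma=\epsilon/L,\qquad\eta=1-50\epsilon/L .
\]
We have $|\mathcal V|\le(25dT^2)^2<(L/100\epsilon)^{(d-2)/2}$, so a suitable $w$ exists by \eqref{eq:cap}. Each $f_\omega=f[G_\omega]$ belongs to $\F(L,\Delta)$. Let $x^*(\omega)$ be its canonical output, and write $x^*=x^*(\mathbf0)$. Let $|\omega|$ be the number of ones in $\omega$. By (b) and (c),
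\begin{equation}\label{eq:couple}
\Pr[\text{the run on }f_\omega\text{ differs from the $S$-blank run with the same seed}]\le\gamma+|\omega|\theta .
\end{equation}

Taking $\omega=\mathbf0$ gives $\nu(\{x^*\})\ge2/3-\gamma$. Thus $x^*$ lies outside $\mathcal N$ and all the balls, and $f_{\mathbf1}(x^*)=0$. As $\delta<\Delta/L$, we have $f_{\mathbf1}=LF/25$ on a neighborhood of $B_\delta(x^*)$. By (a), $\ip{\nabla F,(w,1)}\ge1-\eta-\sqrt2\gamma\ge48\epsilon/L$ almost everywhere. Since $48>25\sqrt2$, the test \eqref{eq:test} shows that $x^*$ is not stationary for $f_{\mathbf1}$. Hence $x^*(\mathbf1)\ne x^*$.

Choose $\omega$ with $x^*(\omega)\ne x^*$ and $|\omega|$ minimal. The run on $f_\omega$ returns $x^*$ with probability at most $1/3$, and turning off any one of its switches raises this probability to at least $2/3$. So if we simulate the run using (d), each one of $\omega$ is read with probability at least $1/3$. A run reads at most $m$ ones, whence $|\omega|\le3m$. But then \eqref{eq:couple}, applied to $\mathbf0$ and to $\omega$, shows that the run on $f_\omega$ returns $x^*$ with probability at least $2/3-2\gamma-1/4>1/3$, a contradiction.\qed

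\subsection{Random switches}\label{sec:switch}

An \emph{experiment} on a finite set $Y$ is a randomized procedure that adaptively reads bits of $\omega\in\{0,1\}^Y$ and never reads more than $m$ ones. A \emph{run} consists of its seed and the bits it reads. An \emph{intensity} is a function $\lambda:Y\to[0,\infty)$. Under $\Pr_\lambda$ the bits are independent with $\Pr_\lambda[\omega_y=0]=e^{-\lambda(y)}$, and under $\Pr_\omega$ they are fixed. Let
\[
a_\lambda(y)=\Pr_\lambda[\text{the bit }y\text{ is read and is zero}].
\]
We couple the intensities $\lambda$ and $\lambda+\sigma$ by turning on each zero bit $y$ independently with probability $1-e^{-\sigma(y)}\le\sigma(y)$.

\begin{lemma}\label{lem:tree}
Let $k\ge1$ and $\gamma=1/(100k^3)$.
\begin{enumerate}
\item[(a)] $\sum_y\lambda(y)a_\lambda(y)\le m$.
\item[(b)] If $\lambda\le\lambda'\le(1+1/m)\lambda$, then $\E_{\lambda'}\Xi\le3\,\E_\lambda\Xi$ for every nonnegative function $\Xi$ of the run.
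\item[(c)] Suppose that $\max_ya_\lambda(y)\le3\gamma/m$ and that $\lambda\ge m/\gamma$ on $Y'\subseteq Y$. Given at most $k+1$ events $E_i$ determined by the run, there is an $\omega$ that equals one on $Y'$ and satisfies $\Pr_\omega[E_i]\le\Pr_\lambda[E_i]+1/k$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Whether $y$ is read does not depend on $\omega_y$. So $y$ is read and is one with probability $a'(y)=(e^{\lambda(y)}-1)a_\lambda(y)\ge\lambda(y)a_\lambda(y)$, and $\sum_ya'(y)\le m$.

(b) Fix the seed and a sequence of bits read. Passing to $\lambda'$ does not increase the probability of a zero, and it multiplies the probability of a one by at most $1+1/m$. There are at most $m$ ones.

(c) Let $\omega,\omega'$ be independent with intensity $\lambda$, and let $\xi,\xi'$ be independent seeds. Let $\omega''$ equal $\omega$ on the bits read by the run $(\xi,\omega)$, and equal $\omega'$ elsewhere. Given that run, $\omega''$ and $\omega$ have the same law. Hence $\E\big[\Pr_\omega[E_i]^2\big]$ is the probability that the runs $(\xi,\omega)$ and $(\xi',\omega'')$ both lie in $E_i$. The second run equals the run $(\xi',\omega')$ unless the independent runs $(\xi,\omega)$ and $(\xi',\omega')$ read a common bit and find different values. Therefore
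\[
\operatorname{Var}\big(\Pr_\omega[E_i]\big)\le2\sum_ya_\lambda(y)a'(y)\le6\gamma .
\]
By Chebyshev's inequality, some $\Pr_\omega[E_i]$ exceeds its mean by more than $1/(2k)$ with probability at most $24k^2(k+1)\gamma\le0.48$. By (a), a zero in $Y'$ is read with $\Pr_\lambda$-probability at most $\gamma$. Its $\Pr_\omega$-probability therefore exceeds $1/(2k)$ with probability at most $2k\gamma\le0.02$. Choose an $\omega$ for which neither happens, and set its bits in $Y'$ to one. This changes only the runs that read a zero in $Y'$.
\end{proof}

The next two proofs share the following setup. We take $\gamma=1/(100k^3)$, $t_+=m/\gamma$ and a number $t_-\in(0,1)$ to be specified. Let $\mathcal T=[t_-,t_+]^k$, and let $\Gamma\subset\mathcal T$ consist of the points whose coordinates have the form $t_-(1+1/m)^j$ with $j$ an integer. Thus $|\Gamma|\le(1+2m\log(t_+/t_-))^k$. Our intensities have the form $\lambda(t)=\sigma+\sum_it_i\mathbf1_{Y_i}$, so Lemma~\ref{lem:tree}(b) gives
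\begin{equation}\label{eq:grid}
\sup_{t\in\mathcal T}\E_{\lambda(t)}\Xi\le3\sum_{t\in\Gamma}\E_{\lambda(t)}\Xi .
\end{equation}
We use Brouwer's theorem in the following form. For a continuous vector field $\Psi$ on a nonempty compact convex subset $\mathcal C$ of a Euclidean space,
\begin{equation}\label{eq:vi}
\text{there is a }z\in\mathcal C\text{ with }\ip{\Psi(z),z'-z}\le0\text{ for all }z'\in\mathcal C .
\end{equation}
Any fixed point of $z\mapsto\operatorname{proj}_{\mathcal C}(z+\Psi(z))$ has this property.

\subsection{Proof of Theorem~\ref{thm:value}}\label{sec:value}

\paragraph{The objective.}
Let $n=\lfloor d/k\rfloor-1$. Split $x$ into blocks $x^i=(u^i,v^i)\in\R^{n+1}$, $i\in[k]$, ignoring any remaining coordinates. Put
\[
M=10(k+1),\qquad R=100M,\qquad\eta=1/(10R),\qquad W(u,v)=R-\|u\| .
\]
Block $i$ will carry a family $G_{i,\omega}$ from Lemma~\ref{lem:ramp}, with parameters $\gamma,\eta$, direction $w_i$, ramp $F_i$ and switches $Y_i$. Define
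\begin{gather*}
H_i=\med\big(F_i,\ G_{i,\omega}\pm3(|F_i|-1)_+\big),\qquad g_i=\min\{H_i,W\},\\
\phi(x)=\min\Big\{M,\ \min_{i\in[k]}\big(10i+g_i(x^i)\big)\Big\},\qquad f(x)=-\frac{\Delta}{10k}\,\phi\Big(\frac{kL}{4\Delta}x\Big).
\end{gather*}
The functions $g_i$ and $\phi$ are $40$-Lipschitz and $\phi(0)=10$, so $f\in\F(L,\Delta)$. After rescaling, a $(\delta,\epsilon)$-stationary point of $f$ is a $(1/200,1/(5\sqrt k))$-stationary point of $\phi$. From now on we regard the algorithm as running on $\phi$. By Lemma~\ref{lem:ramp}(a),
\begin{equation}\label{eq:H}
|H_i|\le\max\{|F_i|,\gamma\},\qquad H_i=G_{i,\omega}\text{ where }|F_i|\le1,\qquad H_i=F_i\text{ where }|F_i|\ge2 .
\end{equation}

\begin{lemma}\label{lem:levels}
Suppose that $\omega$ equals one on $Y_i$ for every $i\in[k]\setminus U$. Then every $(1/200,1/(5\sqrt k))$-stationary point $x$ of $\phi$ satisfies $|\phi(x)-10i|<4$ for some $i\in U\cup\{k+1\}$.
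\end{lemma}
\begin{proof}
Let $\bar g_i=\min\{F_i,W\}$. We first show that if $\bar g_i(p)\le M$, then some unit vector $a$ satisfies $\ip{\nabla\bar g_i,a}\ge1/4$ almost everywhere on $B_1(p)$. On this ball $\bar g_i\le M+3$, and $\nabla F_i$ equals $e$ or is within $1/50$ of $(w_i,0)$. Write $p=(u,v)$. If $\|u\|>R/2$, then $\nabla W$ is within $1/50$ of $(-\hat u,0)$ on the ball, where $\hat u=u/\|u\|$.
\begin{itemize}
\item If $\|u\|\le R/2$, then $W>M+3$ on the ball, and we take $a=(w_i,1)/\sqrt2$.
\item If $\|u\|>R/2$ and $\ip{w_i,\hat u}\ge1/4$, then $F_i\ge12M-3>M+3$ on the ball, and we take $a=(-\hat u,0)$.
\item Otherwise, the vector $(w_i-\hat u,1)$ has norm at most $\sqrt5$ and inner product at least $3/4$ with each of $(w_i,0)$, $(-\hat u,0)$ and $e$. We take $a$ to be its normalization.
\end{itemize}
Next, if $g_i\ne\bar g_i$ at a point, then at that point $|F_i|,|H_i|<2$ by \eqref{eq:H} and $W>\min\{F_i,H_i\}$, so $|g_i|<2$. Hence $g_i=\bar g_i$ on $B_{1/100}(p)$ whenever $|g_i(p)|\ge3$. If $i\notin U$, then $g_i=\bar g_i$ everywhere.

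Now let $s_i=g_i(x^i)$, $s_{k+1}=0$ and $A=\{i\le k+1:10i+s_i\le\phi(x)+1\}$. If some $i\in A\cap(U\cup\{k+1\})$ has $|s_i|<3$, we are done. Otherwise $A\subseteq[k]$, and each $i\in A$ satisfies $s_i\le M$ and $g_i=\bar g_i$ on $B_{1/100}(x^i)$. Let $a_i$ be the corresponding unit vector in block $i$. Only terms indexed by $A$ attain the minimum defining $\phi$ on $B_{1/100}(x)$. So $a=|A|^{-1/2}\sum_{i\in A}a_i$ satisfies $\ip{\nabla\phi,a}\ge1/(4\sqrt k)$ almost everywhere on that ball, and $x$ is not stationary by \eqref{eq:test}.
\end{proof}

\paragraph{Constructing the blocks.}
Set
\[
m=2dT,\quad t_-=\frac{\gamma}{28^{n+1}T},\quad J=|\Gamma|,\quad Q=\frac{Jm^2}{\gamma},\quad N_i=Q^{k+2-i},\quad\theta_i=\frac{Jm}{N_i}.
\]
Then $\log N_1=O(k^2\log(dT))$. We proceed in stages $i=1,\dots,k+1$. At stage $i$ the blocks $j<i$ have been constructed, and $Y_{<i}$ denotes the disjoint union of their switches.

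\emph{Experiment $i$} runs the algorithm on the following version of $\phi$. Blocks $j<i$ use $g_j$, and blocks $j>i$ use $\min\{0,W\}$. If $i\le k$, block $i$ uses $\min\{G,W\}$ with $G$ the $S_i$-blank function, where $S_i$ is given by Lemma~\ref{lem:atoms} for all $\omega\in\{0,1\}^{Y_{<i}}$ at once. By Lemma~\ref{lem:ramp}(d), this is an experiment on $Y_{<i}$ that reads at most $k(n+2)T\le m$ ones. Experiment $k+1$ is the true run on $\phi$. We give experiment $i$ the intensity
\[
\lambda_i(t)=\sum_{j\le i}\sigma_j+\sum_{j<i}t_j\mathbf1_{Y_j},
\]
and write $\Pr_{i,t}$ and $a_{i,t}$ for the resulting probabilities. Here $\sigma_1=0$. For $i\ge2$, we choose $\sigma_i$ by \eqref{eq:vi} in the simplex of intensities on $Y_{<i}$ of total mass $N_i$, for the field $\Psi(\sigma_i)=\sum_{t\in\Gamma}a_{i,t}$. Then $N_i\max_y\Psi_y\le\ip{\Psi,\sigma_i}\le Jm$ by Lemma~\ref{lem:tree}(a), so \eqref{eq:grid} gives
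\begin{equation}\label{eq:stable}
a_{i,t}(y)\le3\theta_i\qquad\text{for all }t\in\mathcal T,\ y\in Y_{<i}.
\end{equation}

If $i\le k$, let $\nu_i$ be the sum over $t\in\Gamma$ and $\tau\le T$ of the law of $x^i_\tau$ under $\Pr_{i,t}$. We construct block $i$ by applying Lemma~\ref{lem:ramp} to $\nu_i,S_i,\theta_i$, with a direction $w_i$ that also satisfies
\begin{equation}\label{eq:generic}
\sum_{l\le i}\sum_{t\in\Gamma}\Pr_{l,t}\big[\,|\ip{w_i,u^i_\tau}|>\eta\|u^i_\tau\|\text{ for some }\tau\,\big]\le\gamma/k .
\end{equation}
To see that it exists, choose $w_i$ uniformly at random and let $\beta=(1-\eta^2)^{(n-1)/2}=e^{-\Omega(d/k^3)}$. By \eqref{eq:cap}, the hypothesis of the lemma fails with probability at most $(1+N_1)^2\beta$. By Markov's inequality, \eqref{eq:generic} fails with probability at most $k^2JT\beta/\gamma$. Both are below $1/2$ when $\log(dT)\le cd/k^5$ and $c$ is small enough.

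\begin{lemma}\label{lem:off}
If $t\in\mathcal T$ and $t_i=t_-$, then $\Pr_{k+1,t}[\phi(x_T)>10i]\le13\gamma$.
\end{lemma}
\begin{proof}
Run experiment $i$, with all bits outside $Y_{<i}$ set to zero. Then raise the intensity from $\lambda_i(t)$ to $\lambda_{k+1}(t)$. The increase is $\sum_{j>i}\sigma_j$ on $Y_{<i}$ and $t_-+\sum_{j>i}\sigma_j$ on $Y_i$. Consider three bad events.
\begin{enumerate}
\item A newly turned on switch is a bit that the run read as zero, or is some $y\in Y_i$ whose ball contains a queried block $x^i_\tau$. By \eqref{eq:stable}, Lemma~\ref{lem:ramp}(c) and \eqref{eq:grid}, this has probability at most $3\theta_i\sum_{j>i}N_j+28^{n+1}Tt_-\le7\gamma$.
\item Some $x^i_\tau$ lies in the set $\mathcal N$ of block $i$. This has probability at most $3\gamma$.
\item For some $j\ge i$ and some $\tau$, $|\ip{w_j,u^j_\tau}|>\eta\|u^j_\tau\|$. By \eqref{eq:generic} and \eqref{eq:grid}, this has probability at most $3\gamma$.
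\end{enumerate}
Suppose that none occurs, and let $x$ be a query of the run. We show that the true function $\phi$ agrees near $x$ with the function used to answer it. Blocks $j<i$ agree, because the bits read are unchanged. For $j\ge i$, both $|F_j(x^j)|$ and $|H_j(x^j)|$ are at most $2\eta\|u^j\|+\gamma$. If $\|u^j\|>2R$, both versions of block $j$ therefore equal $W$ near $x^j$. Otherwise $|F_j|,|H_j|<1$ near $x^j$. For $j=i$ this gives $H_i=G_{i,\omega}$ near $x^i$, where $G_{i,\omega}$ is blank by Lemma~\ref{lem:ramp}(b). So block $i$ agrees in either case, and $g_i(x^i)\le0$. For $j>i$ with $\|u^j\|\le2R$, both $10j+H_j$ and $10j$ exceed $10i+g_i$ near $x$, so replacing $H_j$ by $0$ does not affect the minimum.

The true run with the same seed thus makes the same queries, and $\phi(x_T)\le10i$.
\end{proof}

\paragraph{Choosing the function.}
For $0\le i\le k+1$, let $q_i(t)=\Pr_{k+1,t}[\phi(x_T)>10i+5]$ and $c_i=1-i/(k+1)$. Each $q_i$ is continuous. Choose $t\in\mathcal T$ by \eqref{eq:vi} for the field $(c_i-q_i(t))_{i\in[k]}$, and let $U=\{i:t_i<t_+\}$. Then $q_i\ge c_i$ for $i\in U$, and $q_i\le c_i$ whenever $t_i>t_-$. If $t_i=t_-$, Lemma~\ref{lem:off} gives $q_i\le13\gamma\le c_i$. Also $q_0\le c_0$ and $q_{k+1}=c_{k+1}=0$. Hence for $i\in U\cup\{k+1\}$, the event $E_i=\{10i-5<\phi(x_T)\le10i+5\}$ has probability
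\[
q_{i-1}-q_i\le c_{i-1}-c_i=1/(k+1).
\]
By \eqref{eq:stable}, $a_{k+1,t}\le3\gamma/m$. So Lemma~\ref{lem:tree}(c) provides an $\omega$ that equals one on all blocks outside $U$ and satisfies $\Pr_\omega[E_i]\le2/k$ for $i\in U\cup\{k+1\}$. Fix this $\omega$. By Lemma~\ref{lem:levels}, every successful run lies in one of these events. An interval $I$ of values of $f$ corresponds to an interval of values of $\phi$ of length $10k|I|/\Delta$, which meets at most $k|I|/\Delta+2$ of the windows $(10i-5,10i+5]$. The theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

Let $k=\lfloor c(d/\log(dTb))^{1/3}\rfloor$ for a small absolute constant $c$. We prove the bound $3/k$. We may assume $k\ge4$, since otherwise the theorem is trivial for large $C$. Let $n=\lfloor(d-1)/k\rfloor$ and split the first $kn$ coordinates into blocks $x^i\in\R^n$. Let $X$ be the set of possible queries and $X_i$ its projection onto block $i$. The switches $Y_i$ are a copy of $X_i$, and $Y_A$ denotes the disjoint union of the $Y_i$ over $i\in A$. We abbreviate $A\cup\{i\}$ to $A+i$.

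\paragraph{The objective.}
Given a unit vector $w_i$, a finite set $Z_i\ni0$ and the set $\Omega_i\subseteq X_i$ of switches that are on, define
\begin{gather*}
\kappa_{w}(p,z)=\ip{w,p-z}-\tfrac12\|p-z\|,\qquad F_i(p)=\max_{z\in Z_i}\kappa_{w_i}(p,z),\\
G_i=\med\big(0,\ F_i\pm3\dist(\cdot,\Omega_i)\big),\qquad\phi(x)=k^{-1/2}\sum_{i}G_i(x^i),
\end{gather*}
with $G_i=0$ if $\Omega_i$ is empty. Then $\phi$ is $4.5$-Lipschitz and does not depend on the last coordinate. Call block $i$ \emph{generic} if $\ip{w_i,z-z'}\le\|z-z'\|/2$ for all $z,z'\in Z_i$. In that case $F_i$ vanishes on $Z_i$, so $G_i(0)=0$ and $|F_i|\le\frac32\dist(\cdot,Z_i)$. If moreover $G_i(p)\ne0$, then some $y\in\Omega_i$ has $2\|p-y\|<\dist(p,Z_i)$. By the triangle inequality,
\begin{equation}\label{eq:near}
G_i(p)\ne0\quad\Longrightarrow\quad\|p-y\|<\dist(y,Z_i)\text{ for some }y\in\Omega_i .
\end{equation}
The hard function will be $f=\max\{L\phi^P/5,-\Delta\}$, where $\phi^P$ is given by Lemma~\ref{lem:bump} with $P=X\cup\{0\}$. The answer to a query $x\in X$ is determined by $x$ and $\phi(x)$, so we regard the algorithm as querying values of $\phi$. To evaluate $G_i(p)$, we read $Y_i$ in order of distance from $p$ up to the first one. A run thus reads at most $m:=kT$ ones. Set
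\[
t_-=\gamma2^{-b},\quad J=2^k|\Gamma|,\quad\Lambda=2(d+b),\quad Q=12kJ^2m^2\Lambda/\gamma,\quad N_l=Q^{k+1-l}\ \ (0\le l\le k).
\]
Then $\log N_0=O(k^2\log(dTb))$.

\paragraph{Random data.}
We generate two kinds of items, each with a \emph{type}. For each $i$ there is a direction $w_i$, uniform on $\{\pm n^{-1/2}\}^n$, of type $\{i\}$. For each $i$ and $A\subseteq[k]\setminus\{i\}$ there is a list $Z_{i,A}$ of $N_{|A|}$ points of $X_i$, of type $A+i$. Let $D_A$ be the collection of items whose type is contained in $A$. It has finitely many possible values.

A \emph{policy} assigns to each $A\subseteq[k]$ and each possible value of $D_A$ the following objects:
\begin{itemize}
\item for each $i\notin A$, a probability distribution $\mu_{i,A}$ on $X_i$;
\item an intensity $\sigma_A$ on $Y_A$ of total mass $N_{|A|}$, except that $\sigma_\emptyset=0$.
\end{itemize}
Given a policy, we generate the items in order of the size of their type, each with fresh randomness. The entries of $Z_{i,A}$ are independent samples from $\mu_{i,A}$. Each item is generated from items whose types are proper subsets of its own, so
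\begin{equation}\label{eq:indep}
D_A\text{ and }D_{A'}\text{ are conditionally independent given }D_{A\cap A'} .
\end{equation}
For every possible value of $D_A$, we define conditional expectations by continuing the generation from that value.

\emph{Experiment $A$} runs the algorithm on $\phi$ with $G_i=0$ for $i\notin A$, and with the zero set $Z_i^A=\{0\}\cup\bigcup_{A'\subseteq A\setminus\{i\}}Z_{i,A'}$ for $i\in A$. Let $F_i^A$ be the corresponding ramp. We give this experiment the intensity
\[
\lambda_A(t)=\sum_{A'\subseteq A}\sigma_{A'}+\sum_{i\in A}t_i\mathbf1_{Y_i},
\]
and write $\Pr_{A,t}$, $\E_{A,t}$ and $a_{A,t}$ accordingly. These are functions of $D_A$. Experiment $[k]$ is the true run.

\paragraph{Choosing the policy.}
For each value of $D_A$, define
\begin{align*}
\nu_{i,A}&=\sum_{A\subseteq A'\subseteq[k]\setminus\{i\}}\ \sum_{t\in\Gamma}\ \sum_{\tau\le T}\E\big[\Pr_{A',t}[x^i_\tau\in\cdot\,]\bigm|D_A\big]&&(i\notin A),\\
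\alpha_A(y)&=\sum_{A'\supseteq A}\ \sum_{t\in\Gamma}\E\big[a_{A',t}(y)\bigm|D_A\big]&&(y\in Y_A).
\end{align*}
These depend continuously on the policy, and $|\nu_{i,A}|=2^{k-1-|A|}|\Gamma|T\le JT$. The policies form a finite product of simplices. Apply \eqref{eq:vi} to the field whose $\mu_{i,A}$-component is $\nu_{i,A}/|\nu_{i,A}|-\mu_{i,A}$ and whose $\sigma_A$-component is $\alpha_A$. Lemma~\ref{lem:tree}(a) gives $\ip{\alpha_A,\sigma_A}\le Jm$. So the resulting policy satisfies, for every value of $D_A$,
\begin{equation}\label{eq:policy}
\mu_{i,A}=\nu_{i,A}/|\nu_{i,A}|,\qquad\alpha_A(y)\le Jm/N_{|A|}\quad(y\in Y_A).
\end{equation}
For distinct $i,j\notin A$, the sum defining $\nu_{j,A+i}$ runs over half of the sets $A'$ that appear in $\nu_{j,A}$. Hence
\begin{equation}\label{eq:dom}
\E[\mu_{j,A+i}\mid D_A]\le2\mu_{j,A}.
\end{equation}

Call a subset of $X_i$ a \emph{range} if it has the form $\{z:\kappa_w(p,z)>s\}$ or $\{z:\|z-p\|<s\}$, with $p\in X_i$, $w\in\{\pm n^{-1/2}\}^n$ and $s\in\R$. There are at most $(2^n+1)4^b$ nonempty ranges. Let $\chi_{i,A}$ be the largest $\mu_{i,A}$-mass of a range that misses $Z_{i,A}$. A union bound gives $\Pr[\chi_{i,A}>s]\le\min\{1,(2^n+1)4^be^{-sN_{|A|}}\}$. Integrating over $s$ yields
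\begin{equation}\label{eq:net}
\E\chi_{i,A}\le\Lambda/N_{|A|}.
\end{equation}

\begin{lemma}\label{lem:invisible}
There is a value of $D_{[k]}$ for which every block is generic and $\Pr_{[k],t}[G_i(x_T^i)\ne0]\le4\gamma$ for all $i\in[k]$ and all $t\in\mathcal T$ with $t_i=t_-$.
\end{lemma}
\begin{proof}
Fix $i$ and let $A^*=[k]\setminus\{i\}$. We assign a cost $\Xi_i$ to each run of experiment $A^*$. It is the sum over $A\subseteq A^*$ of three quantities:
\begin{enumerate}
\item the $\sigma_{A+i}$-mass of the bits in $Y_A$ that the run reads as zero;
\item the $\sigma_{A+i}$-mass of those $y\in Y_i$ with $\|x^i_\tau-y\|<\dist(y,Z_{i,A})$ for some $\tau$;
\item the number of triples $(\tau,j,z)$ with $j\in A^*\setminus A$, $z$ an entry of $Z_{j,A+i}$, and $\kappa_{w_j}(x^j_\tau,z)>F_j^{A^*}(x^j_\tau)$.
\end{enumerate}
We bound the expectation of each quantity over the data and the run, summed over $t\in\Gamma$. By \eqref{eq:indep}, $D_{A+i}$ and $D_{A^*}$ are conditionally independent given $D_A$. Recall also that $N_{|A|+1}/N_{|A|}=1/Q$.

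For the first quantity, $\sigma_{A+i}$ is a function of $D_{A+i}$ and $a_{A^*,t}$ is a function of $D_{A^*}$. Conditioning on $D_A$ and using \eqref{eq:policy} gives the bound $Jm/Q$.

For the second, condition on $D_{A+i}$, which determines $\sigma_{A+i}$ and $Z_{i,A}$. The set $\{p\in X_i:\|p-y\|<\dist(y,Z_{i,A})\}$ is a range that misses $Z_{i,A}$. The conditional probability of querying it, summed over $t$, is at most its $\nu_{i,A}$-mass, which is at most $JT\chi_{i,A}$. By \eqref{eq:net} we obtain the bound $JT\Lambda/Q$.

For the third, condition on $D_{A^*}$ and on the run. This determines $Z_{j,A}$ and the range $\{z:\kappa_{w_j}(x^j_\tau,z)>F_j^{A^*}(x^j_\tau)\}$, which misses $Z_{j,A}$. Each entry of $Z_{j,A+i}$ has conditional law $\E[\mu_{j,A+i}\mid D_A]$. By \eqref{eq:dom}, it falls in this range with probability at most $2\chi_{j,A}$. Summing over $t$, $\tau$, $j$ and the entries gives the bound $2Jm\Lambda/Q$.

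Altogether, $\sum_i\sum_{t\in\Gamma}\E_{A^*,t}\Xi_i$ has expectation at most $4kJ^2m\Lambda/Q\le\gamma/3$. It is therefore at most $\gamma$ with probability at least $2/3$. The zero set $Z_i^{[k]}$ is generated from $D_{A^*}$, so it is independent of $w_i$, and it has at most $2^kN_0$ points. By Hoeffding's inequality, some block fails to be generic with probability at most $k(2^kN_0)^2e^{-n/8}$, which is below $1/2$ for small $c$. Fix data for which the sum is at most $\gamma$ and all blocks are generic. By \eqref{eq:grid}, $\E_{A^*,t}\Xi_i\le3\gamma$ for all $i$ and all $t\in\mathcal T$.

Now let $t_i=t_-$. Run experiment $A^*$, with the bits of $Y_i$ set to zero, and then add the intensities $t_-\mathbf1_{Y_i}$ and $\sigma_{A+i}$, $A\subseteq A^*$, one at a time. The total is $\lambda_{[k]}(t)$. Except with probability $\E_{A^*,t}\Xi_i+2^bt_-\le4\gamma$, all of the following hold: no $\sigma_{A+i}$ turns on a bit counted in its first or second quantity, no triple is counted in the third, and $t_-\mathbf1_{Y_i}$ turns on nothing. Then at every query and for every $j\ne i$, the ramps $F_j^{[k]}$ and $F_j^{A^*}$ have the same value and the bits read are unchanged. By \eqref{eq:near}, $G_i$ vanishes at every query. So the true run with the same seed makes the same queries, and $G_i(x^i_T)=0$.
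\end{proof}

\paragraph{Choosing the function.}
Fix the data given by Lemma~\ref{lem:invisible}. Let $E_i$ be the event that $i$ is the least index with $G_i(x^i_T)\ne0$, and let $q_i(t)=\Pr_{[k],t}[E_i]$. Choose $t\in\mathcal T$ by \eqref{eq:vi} for the field $(2/k-q_i(t))_{i\in[k]}$. Then $q_i\le2/k$ if $t_i>t_-$, and $q_i\le4\gamma\le2/k$ if $t_i=t_-$. Also $q_i\ge2/k$ if $t_i<t_+$. The events $E_i$ are disjoint, so the set $A=\{i:t_i=t_+\}$ has at least $k/2$ elements.

By \eqref{eq:policy} and \eqref{eq:grid}, $a_{[k],t}\le3Jm/Q\le3\gamma/m$. Lemma~\ref{lem:tree}(c) thus provides an $\omega$ that equals one on $Y_A$ and satisfies $\Pr_\omega[E_i]\le3/k$ for all $i$. For $i\in A$ we have $G_i=F_i$ on $X_i$. Replace $G_i$ by $F_i$ on all of $\R^n$ for these $i$, which changes no run, and form $f=\max\{L\phi^P/5,-\Delta\}$. Then $f(0)=0$ and $f\in\F(L,\Delta)$.

Let $a$ be the unit vector that has $|A|^{-1/2}w_i$ in each block $i\in A$ and zeros elsewhere. Since $\ip{\nabla F_i,w_i}\ge1/2$, we have $\ip{\nabla\phi,a}\ge1/(2\sqrt2)$. Hence $\ip{\nabla\phi^P,(a+e)/\sqrt2}\ge1/4-\gamma>1/5$ almost everywhere. As $\delta<\Delta/L$ and $\epsilon\le L/25$, the test \eqref{eq:test} shows that no $x\in X$ with $\phi(x)=0$ is stationary. So for each stationary point $x$, the event $\{x_T=x\}$ is contained in a single $E_i$ and has probability at most $3/k$.\qed

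\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\paragraph{Estimation.}
We use two known facts. First, $\nabla\bar f(x)=\frac d\varrho\,\E[(f(x+\varrho\vartheta)-f(x))\vartheta]$ for $\vartheta$ uniform on the unit sphere \citep{FKM05}. Second, $\nabla\bar f(x)\in\partial_\varrho f(x)$ \citep[Theorem~3.1]{LZJ22}. The first fact, applied at a random point of the segment, gives unbiased samples of $g_j$ of norm at most $dL$. By Chebyshev's inequality, the mean of $\lceil160Kd^2L^2/\zeta^2\rceil$ samples has error below $\zeta/4$ with probability at least $1-1/(10K)$. Rounding the queried points to a grid of mesh $\varrho\zeta/(8d^{3/2}L)$ adds an error of at most $\zeta/4$. All queries lie within $K\delta$ of the origin, and the output is determined by at most $K$ vectors in $\zeta\mathbb Z^d$ of norm $O(dL)$. This gives the stated complexity and precision.

\paragraph{Correctness.}
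With probability at least $0.9$ all estimates are accurate, and then $\|\tilde g_j-g_j\|\le\epsilon/8$ and $\|\tilde g_j\|\le2L$. Consider one epoch and let $\tilde g=\frac1M\sum_j\tilde g_j$. The vectors $v_j$ are the iterates of projected online gradient descent \citep{Zin03}, so $\sum_j\ip{\tilde g_j,v_j-v}\le2Lr\sqrt M\le rM\epsilon/8$ for all $v\in B_r(0)$. The change in $\bar f$ over the epoch is therefore
\[
\sum_j\ip{g_j,v_j}\le\sum_j\ip{\tilde g_j,v_j}+\frac{rM\epsilon}8\le-\frac\delta2\Big(\|\tilde g\|-\frac\epsilon4\Big).
\]
An epoch that does not return thus decreases $\bar f$ by more than $\delta\epsilon/8$. Since $\bar f(0)-\inf\bar f\le2\Delta$, some epoch returns. Its path has length at most $\delta/2$ and $\varrho\le\delta/2$, so $\frac1M\sum_jg_j\in\partial_\delta f(x)$. This vector has norm at most $5\epsilon/8$.

\paragraph{Reproducibility.}
The $d+1$ grids partition $\zeta\mathbb Z$, and each coordinate of $g_j$ is at distance less than $\zeta/2$ from at most one point of $\zeta\mathbb Z$. So for at least one shift, every accurate estimate is rounded to the same vector as $g_j$ itself. With probability at least $(1-\frac1{10K})^K(d+1)^{-K}\ge0.9\,(d+1)^{-K}$, every estimate is accurate and every $s_j$ is the least such shift. On this event the output is stationary and is determined by $f$.\qed

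\section{Conclusion}

The randomness that nonsmooth nonconvex optimization requires cannot be hidden from its user. Asking for a canonical answer restores the exponential cost of determinism. Below that cost, the final objective value varies in the worst case on the scale of the whole optimality gap. For efficient algorithms of finite precision, the best guaranteed probability of a fixed answer decays polynomially with the dimension. The hard functions are semialgebraic, and by the algorithm of \citep{Jor23} no such examples exist among functions with a moderate smoothness parameter.

We do not know whether Theorem~\ref{thm:entropy} holds without the precision assumption. Its exponent is also an absolute constant, while the exponent in Theorem~\ref{thm:upper} grows with the accuracy.
\begin{quote}
\textbf{Open problem:} \textit{Is there an algorithm with $\poly(d,\delta^{-1},\epsilon^{-1})$ oracle calls that returns one fixed $(\delta,\epsilon)$-stationary point with probability $1/\poly(d,\delta^{-1},\epsilon^{-1})$?}
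\end{quote}

\appendix
\section{Related Work}\label{app:related}

The closest results are the deterministic lower bounds of \citep{Jor23,TS24,Kor26,DY26}. Answering selected queries with a fixed linear function comes from \citep{Jor23,TS24}. The observation that a function with no stationary points can vanish on exponentially many prescribed points, provided its direction avoids their differences, is due to \citep{Kor26,DY26}, and it underlies our ramps. For deterministic algorithms, those two papers obtain better constants than Theorem~\ref{thm:exact}. Their proofs fix the whole query sequence, which is not possible for a randomized algorithm.

Pseudodeterministic query algorithms were studied in \citep{GGR13,GIPS21}. For search problems defined on all Boolean strings, their complexity is polynomially related to deterministic complexity. That theorem does not apply here, since Lipschitz functions do not form a product domain and oracle answers carry unboundedly many bits. Under a promise the gap can be exponential, as it is for approximate majority. Lemma~\ref{lem:ramp} supplies a product structure adapted to the given algorithm, and the last paragraph of Section~\ref{sec:exact} is then Nisan's argument on minimal sensitive blocks \citep{Nis91}.

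In learning theory, the probability of the most likely output is called global stability \citep{BLM20}. Fixed-point theorems were used to bound it, and the related list size, in \citep{CMY23,DPVV23}, and our choice of the vector $t$ follows that idea. There the input is a random sample, so the output distribution is automatically continuous in the instance. With an exact oracle it is not, and most of Sections~\ref{sec:switch}--\ref{sec:entropy} addresses this. The variance bound in Lemma~\ref{lem:tree} is a variant of the resampling argument of \citep{OSSS05}. Passing from a mixed fixed point to a single instance resembles purification in Lipschitz games \citep{AS13}. The extra intensities $\sigma$ are analogous to stable lotteries in committee selection \citep{CJMW20}, and \eqref{eq:net} is the elementary bound for $\varepsilon$-nets \citep{HW87}. The minimum of shifted terms in Section~\ref{sec:value} follows the classical construction of \citep{NY83}.
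\end{document}
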